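# On the Minimum Width of Spectrally Constrained Networks in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network whose weight matrices have spectral norm at most one is 1-Lipschitz by construction, and such networks were recently shown to approximate every 1-Lipschitz map $\mathbb R^d\to\mathbb R^m$. We determine exactly how wide they must be, for every $d$ and $m$. First, for $d\ge2$ the minimum width is $d+m+1$. One finite data set defeats all networks of width $d+m$ at every depth, although that width suffices without the norm constraint. In particular, scalar functions require width $d+2$. Second, $d=1$ is an exception: there the minimum is $m+1$. Third, for $d\ge2$, no 1-Lipschitz coordinatewise or sorting activation can save more than one neuron. The main tool is a Harnack-type inequality for lost distances. By adding short rigid segments to a data set, we force distant parts of it to bend at the same time, and these bends occupy orthogonal directions of the hidden layer.

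## 1 Introduction

Lipschitz-constrained networks are used for certified robustness, Wasserstein critics and convergent plug-and-play methods. The usual construction bounds the spectral norm of each layer. Anil et al. (2019) asked whether GroupSort networks with this constraint approximate all 1-Lipschitz functions. Murari et al. (2026) answered positively. They and Goujon (2026) also proved universality for ReLU networks, including vector-valued ones.

This leaves a basic design question: *how wide must such a network be if its depth is unlimited?* For unconstrained ReLU networks, width $d+1$ is necessary and width $d+m$ is sufficient (Hanin and Sellke, 2017). Those constructions overwrite and rescale coordinates freely. A constrained network cannot, because a distance lost in one layer is never recovered.

We use this irreversibility to find the exact width. Three facts drive the lower bound:

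- **Preserved distances act as rigid bars.** If the target preserves the distance between two inputs, every hidden layer must nearly preserve it.
- **Short bars synchronize bending.** With suitably placed bars, no designated crease of the data can bend unless all of them bend by comparable amounts.
- **A full layer cannot move.** Simultaneous bends occupy $m$ directions in addition to the $d$ input directions. When these fill the layer, ReLU steps make no further progress.

**Contributions.**

1. The **exact minimum width** of spectrally constrained ReLU networks for all $(d,m)$ (Theorem 1).
2. **Depth-independent lower bounds** for general activations (Theorem 2). These are the main technical contribution.
3. A **Harnack inequality for lost distances** (Proposition 5). It also shows that the classical dimension bound $d+m$ for continuous contractions is sharp for all $d\ge2$ and $m\ge1$ (Corollary 7).

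## 2 Background

**Contractive Networks.** We call 1-Lipschitz maps between Euclidean spaces *nonexpansive*. A *contractive network* alternates activation layers with affine maps whose linear parts have spectral norm at most one. Biases are free. Its width is the largest size of a hidden layer. Width $w$ is *universal* if networks of width at most $w$ uniformly approximate every nonexpansive $f:K\to\mathbb R^m$ on every compact $K\subset\mathbb R^d$.

**Activations.** An activation is *convex–concave* if it is nondecreasing, 1-Lipschitz, convex to the left of some $t_0\in[-\infty,\infty]$ and concave to its right. ReLU, leaky ReLU, softplus and tanh are examples.

A *ridge step* applies a 1-Lipschitz function to the coordinate along a unit vector $\nu$ and leaves the orthogonal coordinates unchanged. One example is a *fold*, which reflects one side of a hyperplane onto the other. Coordinatewise layers are compositions of ridge steps. So are GroupSort layers, since sorting two coordinates is a fold.

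**Deficits.** For a map $g$, put
$$c_g(x,y)=|x-y|^2-|g(x)-g(y)|^2,\qquad \delta_g(A)=\sup_{x,y\in A}c_g(x,y).$$
For finitely supported real weights $\rho$, write $\rho[g]=\sum_x\rho(x)g(x)$. If $\rho$ and $\rho'$ each sum to zero, expanding the squares gives
$$\langle\rho[g],\rho'[g]\rangle=\langle\rho[\mathrm{id}],\rho'[\mathrm{id}]\rangle+\tfrac12\sum_{x,y}\rho(x)\rho'(y)\,c_g(x,y).\tag{1}$$

**Tight Pairs.** A *data set* is a finite $X\subset\mathbb R^d$ with a nonexpansive $f:X\to\mathbb R^m$. Distinct points $x,y$ form a *tight pair* if $c_f(x,y)=0$. A *clique* is a nonempty subset in which all pairs are tight; single points count. Let $\Gamma$ be the union of the convex hulls of all cliques. For $d\ge2$, let $U$ be the unbounded component of $\mathbb R^d\setminus\Gamma$.

A configuration $g:X\to\mathbb R^w$ is *intermediate* if $0\le c_g\le c_f$ on $X\times X$. A map $g:\mathbb R^d\to\mathbb R^w$ is *taut* if it is nonexpansive and $c_g$ vanishes on all tight pairs.

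**Kirszbraun's Theorem.** A nonexpansive map from a subset of one Euclidean space to another has a nonexpansive extension to the whole space (Kirszbraun, 1934). In particular, every intermediate configuration extends to a taut map.

## 3 Main Results: Exact Minimum Width

**Theorem 1 (Minimum Width for ReLU).** *For all $d,m\ge1$, the smallest universal width of contractive ReLU networks is*
$$\boxed{\,w_{\min}(d,m)=\begin{cases}d+m+1,& d\ge2,\\ m+1,& d=1.\end{cases}}$$

Sufficiency is proved in Appendix B. Necessity is a special case of the next theorem, in which the activation may differ from neuron to neuron.

**Theorem 2 (Depth-Independent Lower Bounds).** *For all $d,m\ge1$ there are a data set $(X,f)$ and $\varepsilon>0$ such that $\max_{x\in X}|\mathcal N(x)-f(x)|\ge\varepsilon$ for every contractive network $\mathcal N$, of any depth, in each of the following cases:*

*(i) $d\ge2$, the width is at most $d+m$, and the activations are convex–concave.*

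*(ii) $d\ge2$, the width is at most $d+m-1$, and the activation layers are arbitrary compositions of ridge steps.*

*(iii) $d=1$, the width is at most $m$, and the activations are convex–concave.*

The argument has three parts, stated in Section 4 and proved in Appendix A. First, we identify configurations through which a network cannot pass. Second, we make the deficits of selected pairs comparable. Third, we choose these pairs so that the network must enter an impassable configuration as soon as it starts to bend the data.

**Corollary 3 (Three Activation Families).** *Let $d\ge2$.*

**(A) Absolute value.** *The minimum width is $d+m$ or $d+m+1$.*

**(B) Learnable 1-Lipschitz splines.** *The minimum width is $d+m$ or $d+m+1$.*

**(C) MaxMin (GroupSort on pairs, with even widths).** *If $d+m$ is odd, the minimum width is exactly $d+m+1$. Otherwise it is $d+m$ or $d+m+2$.*

This follows from Theorem 2(ii) and Appendix B.1.

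## 4 Connection to Rigidity

Call $h\in X$ *pinned* in a configuration $g$ if, for every unit vector $\nu\in\mathbb R^w$, there is a tight pair $(z,z')$ such that
$$\langle\nu,g(z')-g(z)\rangle\ne0,\qquad\text{and}\qquad z=h\ \text{ or }\ \langle\nu,g(z)\rangle<\langle\nu,g(h)\rangle .$$
The *star* of $h$ is the set of vectors $g(z)-g(h)$ with $(h,z)$ tight. A point whose star spans $\mathbb R^w$ is pinned.

**Proposition 4 (Pinned Points Block Progress).** *Let $w\ge\max(d,m)$. Let $H\subset X$ be a set whose points are joined to one another by paths of tight pairs, and let $\Phi(g)$ be the sum of $c_g$ over unordered pairs in $H$. Suppose $0<r_1<r_2<\Phi(f)$, and all points of $H$ are pinned in every intermediate $g:X\to\mathbb R^w$ with $\Phi(g)\in[r_1,r_2]$. Then $f$ is not a limit of contractive networks of width at most $w$ with convex–concave activations.*

*Proof sketch.* A step that shortens the distance between pinned points shortens some tight pair proportionally. An accurate network loses almost nothing on tight pairs in total, so it cannot cross the interval $[r_1,r_2]$. See Appendix A.1.

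To apply this, we must stop the network from bending one part of the data at a time and reusing its spare coordinates. The next result does so.

**Proposition 5 (Harnack Inequality for Deficits).** *Let $d\ge2$. Fix a data set, a compact set $A\subset\mathbb R^d$, and finitely many nondegenerate segments $[p_j,q_j]$ that each meet $U$. The data set has a finite nonexpansive extension, with the same output dimension, such that for some constant $C$,*
$$\delta_g(A)\le C\,c_g(p_j,q_j)\tag{2}$$
*for every $j$, every $w$, and every $g:\mathbb R^d\to\mathbb R^w$ that is taut for the extension.*

*Proof sketch.* Along a tight segment, $c_g(\cdot,y)$ is affine and nonnegative. A bound at the midpoint therefore gives a bound at the endpoints. Bounds also pass to interiors of convex hulls. We scatter short tight segments so that these two operations carry a bound from each $[p_j,q_j]$ to all of $A$. See Appendices A.2–A.4.

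**Proposition 6 (Small Bends Need $d+m$ Dimensions).** *Let $d\ge2$ and $m\ge1$. There are a data set, two of its points $a,b$ joined by a path of tight pairs, and $0<r<c_f(a,b)$ with the following properties.*

*(i) If $g:\mathbb R^d\to\mathbb R^w$ is taut, $w\le d+m$, and $0<c_g(a,b)\le r$, then $w=d+m$ and the stars of $a$ and $b$ each span $\mathbb R^w$.*

*(ii) There is a triangle such that, for every taut $g$, each of its sides has zero deficit exactly when $c_g(a,b)=0$.*

*Proof sketch.* For $m\ge2$, the target folds a plane along $m$ families of parallel lines. Where exactly two lines cross, a taut map must bend them in orthogonal directions. By (2), all lines bend together, and their bending directions are nearly orthogonal to the $d$ input directions. For $m=1$ we use two cones instead. See Appendix A.5.

**Corollary 7 (Continuous Contractions).** *For all $d\ge2$ and $m\ge1$, there are a finite $X\subset\mathbb R^d$ and a nonexpansive $f:X\to\mathbb R^m$ such that no continuous motion in $\mathbb R^{d+m-1}$ with nonincreasing distances takes each $x$ to $f(x)$.*

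*Proof.* Every stage of such a motion is intermediate, and at some stage $c_g(a,b)=r$. This contradicts Proposition 6(i). ∎

In $\mathbb R^{d+m}$ such a motion always exists, namely the leapfrog path $(\cos\theta\,x,\ \sin\theta\,f(x))$ (Alexander, 1985; Bezdek and Connelly, 2002).

## 5 Implications for Network Design

### 5.1 Average Error Does Not Lower the Width

Without norm constraints, $L^p$ approximation on a cube by ReLU networks has minimum width $\max(d,m,2)$ (Kim et al., 2024). With the constraint, the minimum is the value in Theorem 1 for every $1\le p<\infty$. To see this, rescale the data of Theorem 2 into the cube and extend $f$ by Kirszbraun's theorem. For nonexpansive maps on a cube, $L^p$ convergence implies uniform convergence.

### 5.2 A Small Norm Budget Does Not Lower the Width

By homogeneity, a ReLU network whose spectral norms have product at most $1+\eta$ is $1+\eta$ times a contractive network. Below the width in Theorem 1, its error on the data of Theorem 2 is thus at least $\varepsilon-\eta\max_X|f|$. The obstruction persists for all sufficiently small $\eta$.

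## 6 One-Dimensional Case: Saving a Neuron

For $d=1$, a data set can be refined to a polygonal chain. Such a chain can be straightened by two moves: reflecting its tail at a vertex of its convex hull, and opening a pleat. A network undoes either move with one spare coordinate, which it can then reuse. Appendices B.2 and B.3 turn this into a proof that width $m+1$ suffices. From dimension two on, there is room for the short segments of Proposition 5, and they rule out this sequential strategy.

## 7 Related Work

**Universality under norm constraints.** Anil et al. (2019) proved universality of GroupSort networks under $\infty$-norm constraints. Murari et al. (2025) obtained scalar universality at width $d+3$ for residual networks whose interleaved affine maps obey blockwise constraints, which do not bound the spectral norm by one. The spectral case is due to Goujon (2026) and Murari et al. (2026). We know of no published width lower bound in this setting beyond those inherited from unconstrained networks.

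**Minimum width.** Hanin and Sellke (2017), Park et al. (2021) and Kim et al. (2024) studied unconstrained networks. For $d\ge2$ our lower bound exceeds the unconstrained upper bound $d+m$, so it cannot follow from their obstructions.

**Continuous contractions.** Belk and Connelly (2007) used a simplex with flaps to show that a contraction within $\mathbb R^d$ may require a motion in $\mathbb R^{2d}$. This is the case $m=d$ of Corollary 7 and the closest precedent for our lower bound. Our construction is different and covers unequal dimensions.

**Borrowed techniques.** Averaging Lipschitz extensions to create slack appears in Guéritaud and Kassel (2017). Our scattered segments resemble the dense forests of Solomon and Weiss (2016). Appendix B.1 combines the leapfrog path with Moreau's (1977) sweeping process. The reflections in Appendix B.3 are open-chain versions of Erdős–Nagy flips (Sz.-Nagy, 1939). Decompositions of scalar maps into three-piece maps appear in Neumayer et al. (2023) and Prach and Lampert (2023).

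## 8 Discussion

**Other activations.** For absolute-value and spline networks, a gap of one neuron remains. The MaxMin width is undetermined when $d+m$ is even. Proposition 4 does not cover folds, which can move pinned points without shortening any tight pair.

**Limitations.** The lower bounds are worst-case statements. The constant $\varepsilon$ comes from compactness and may be very small. We do not optimize depth.

## 9 Conclusion

Spectrally constrained ReLU networks become universal exactly at width $d+m+1$ when $d\ge2$, and at width $m+1$ when $d=1$. For suitable targets in dimension two or more, a hidden layer must hold all input and output directions at once, and it needs one further direction in which to move.

## A Complete Proofs: Lower Bounds

### A.1 Proof of Proposition 4

Pad the input, output and hidden layers to dimension $w$. A network then becomes a sequence of steps on $\mathbb R^w$. Each step is an affine contraction or an activation applied to one coordinate. The steps produce configurations $g_0,\dots,g_N$ of $X$, with $c_{g_0}=0$ and $c_{g_k}$ nondecreasing in $k$.

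For one step, let $L(x,y)$ be the increase of the deficit, and let $\tau$ be the sum of $L$ over all tight pairs. Put $D=\operatorname{diam}X$.

Suppose a sequence of networks converges to $f$ on $X$. Let $T_n$ be the sum of $\tau$ over all steps of the $n$th network. Then $T_n\to0$. Up to translation, all configurations of these networks lie in a compact set. Their limit points as $n\to\infty$ are intermediate, because $0\le c_{g_k}\le c_{g_N}\to c_f$.

**Uniform pinning.** There is $\gamma\in(0,D]$ with the following property for all large $n$. For every configuration $g$ of the $n$th network with $\Phi(g)\in[r_1,r_2]$, every $h\in H$ and every unit $\nu$, some tight pair satisfies
$$\langle\nu,g(z)\rangle\le\langle\nu,g(h)\rangle,\qquad|\langle\nu,g(z')-g(z)\rangle|\ge\gamma.\tag{3}$$
Otherwise, take a convergent sequence of counterexamples with $n\to\infty$ and $\gamma\to0$. The point $h$ is pinned in the limit. The pair witnessing this satisfies (3) with a fixed positive $\gamma$ near the limit, a contradiction.

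**Affine steps.** If the linear part is $W$, then $L(x,y)=|B(g(x)-g(y))|^2$ with $B=(I-W^\top W)^{1/2}$. The triangle inequality along a tight path gives
$$L(a,b)\le C\tau\qquad(a,b\in H).\tag{4}$$

**Activation steps.** Let $\Lambda(x)=\langle\nu,g(x)\rangle$ be the coordinate to which $\sigma$ is applied, and put $\varphi(t)=t-\sigma(t)$. Both $\sigma$ and $\varphi$ are nondecreasing. For a pair of points, let $\Delta\Lambda$ and $\Delta\varphi$ be the absolute increments of $\Lambda$ and $\varphi\circ\Lambda$. Then $L=\Delta\varphi\,(2\Delta\Lambda-\Delta\varphi)$, so
$$(\Delta\varphi)^2\le\Delta\varphi\,\Delta\Lambda\le L\le2D\,\Delta\varphi.\tag{5}$$
Summing $\Delta\varphi$ along a tight path yields
$$L(a,b)\le C\sqrt\tau\qquad(a,b\in H).\tag{6}$$

Now suppose the step starts with $\Phi(g)\in[r_1,r_2]$. Since $\sigma$ is convex–concave, we can write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1$ concave, $\varphi_2$ convex, and both nondecreasing. Take $a,b\in H$ with $\Lambda(a)\le\Lambda(b)$.

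Apply (3) to $a$ and $\nu$. The interval between $\Lambda(z)$ and $\Lambda(z')$ contains an interval of length $\gamma$ whose left endpoint is at most $\Lambda(a)$. By concavity, the increment of $\varphi_1$ on it is at least
$$\varphi_1(\Lambda(a)+\gamma)-\varphi_1(\Lambda(a))\ \ge\ \frac\gamma D\bigl(\varphi_1(\Lambda(b))-\varphi_1(\Lambda(a))\bigr).$$
By (5), that increment is at most $\tau/\gamma$. Applying (3) to $b$ and $-\nu$ gives the same estimate for $\varphi_2$. Using (5) once more,
$$L(a,b)\le 4D^2\tau/\gamma^2.\tag{7}$$

**Crossing the interval.** For large $n$, $\Phi$ rises from $0$ to above $r_2$. By (4) and (6), the step that first reaches $r_1$ overshoots by $O(\sqrt{T_n})$. By (4) and (7), all steps starting in $[r_1,r_2]$ together add $O(T_n)$. Hence $r_2-r_1=O(\sqrt{T_n})$, a contradiction. ∎

### A.2 Propagating Deficit Bounds

**Lemma 8 (Convex Hulls).** *Let $Z\subset\mathbb R^d$ be finite and let $A$ be a compact subset of the relative interior of $\operatorname{conv}Z$. There is $C$ such that $\delta_g(A)\le C\delta_g(Z)$ for every nonexpansive $g$ on $\mathbb R^d$. If $\delta_g(Z)=0$, then $g$ is an affine isometry on $\operatorname{conv}Z$.*

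*Proof.* Extend $c_g$ bilinearly to weights. Write $y=\sum_z\lambda(z)z$ with $\lambda$ a probability vector on $Z$, and put $\rho_y=\mathbf 1_y-\lambda$. By (1),
$$|\rho_y[g]|^2+c_g(y,\lambda)=\tfrac12c_g(\lambda,\lambda)\le\tfrac12\delta_g(Z).$$
Both terms on the left are nonnegative. If $\delta_g(Z)=0$, then $g$ preserves distances in $Z$ and convex combinations of $Z$, which proves the last claim.

By compactness, there is $\kappa>0$ such that every $y\in A$ has a representation with all $\lambda(z)\ge\kappa$. Then $c_g(y,z)\le\delta_g(Z)/(2\kappa)$ for all $z\in Z$. For $y,y'\in A$, identity (1) gives
$$c_g(y,y')=2\langle\rho_y[g],\rho_{y'}[g]\rangle+c_g(y,\lambda')+c_g(\lambda,y')-c_g(\lambda,\lambda')\le(1+1/\kappa)\,\delta_g(Z).\qquad∎$$

A *needle* is a segment $[o-v,o+v]$ whose endpoints form a tight pair. A taut map is an affine isometry on each needle. The parallelogram law therefore gives, for every $y$,
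$$c_g(o+v,y)+c_g(o-v,y)=2c_g(o,y).\tag{8}$$

Fix a pair $p\ne q$. Call a relatively open convex set $V$ *controlled* if each compact $A\subset V$ has a constant $C_A$ such that $\delta_g(A)\le C_A\,c_g(p,q)$ for all taut $g$. The open segment $(p,q)$ is controlled by Lemma 8. Controlled sets remain controlled when the data set is extended.

**Lemma 9 (Growth).** *Let $V$ be controlled, and let $E$ be the set of endpoints of finitely many needles with midpoints in $V$. Then the relative interior of $\operatorname{conv}(V\cup E)$ is controlled.*

*Proof.* A compact subset of this set lies in the relative interior of $\operatorname{conv}(Z\cup E)$ for some finite $Z\subset V$. Enlarge $Z$ to contain the midpoints. Deficits are nonnegative, so applying (8) in each argument gives $\delta_g(Z\cup E)\le4\delta_g(Z)$. Now use Lemma 8. ∎

### A.3 Making Room for Needles

**Lemma 10.** *Let $S$ be compact and disjoint from $\Gamma$. There is $M>4$ such that the following holds for all small $\ell>0$. Take finitely many segments of length $2\ell$ whose midpoints lie in $S$ and are at mutual distance at least $M\ell$. Then $f$ extends nonexpansively to their endpoints so that the new tight pairs are exactly these segments.*

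*Proof.* Write the data as $(x_i,y_i)$ and fix $x\in S$. By the minimax theorem, with $\lambda$ ranging over probability vectors,
$$\min_y\max_i\bigl(|y-y_i|^2-|x-x_i|^2\bigr)=\max_\lambda\Bigl(-\tfrac12c_f(\lambda,\lambda)-\Bigl|x-\sum_i\lambda_ix_i\Bigr|^2\Bigr).$$
The right side is negative because $x\notin\Gamma$. Hence $f$ has a nonexpansive extension that is constant on a ball around $x$. Extend it to $\mathbb R^d$ by Kirszbraun's theorem.

Cover $S$ by finitely many, say $N$, of these open balls, and let $\bar f$ be the average of the corresponding extensions. There is $s>0$ such that each $B(x,s)$ with $x\in S$ lies in one of the balls. Thus, for $x\in S$ and any $x'$,
$$|\bar f(x)-\bar f(x')|\le|x-x'|-\min(s,|x-x'|)/N.$$
For $x'$ in the bounded set $S\cup X$, the right side is at most $\theta|x-x'|$ for some fixed $\theta\in(0,1)$.

Put $M=5/(1-\theta)$ and take $\ell\le\operatorname{dist}(S,X)/M$. To the endpoints of a segment with midpoint $o$, assign the values $\bar f(o)\pm\ell e_1$. These endpoints form a tight pair. If $o'$ is another midpoint or a point of $X$, then
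$$\theta|o-o'|+2\ell<|o-o'|-2\ell.$$
So every other new pair is strictly contracted. ∎

### A.4 Proof of Proposition 5

**From segments to open sets.** On each $(p_j,q_j)\cap U$ choose $d$ points, with all chosen points distinct. By Lemma 10, add disjoint short needles inside $U$, centered at these points, in the directions $e_1,\dots,e_d$. By Lemma 9, the pair $(p_j,q_j)$ now controls a nonempty open convex set $V_j$ whose closure contains its chosen points.

Let $U'$ be $U$ with these needles removed. It is open, disjoint from the new set $\Gamma$, and meets each $V_j$. It is also connected, since removing finitely many disjoint compact segments does not disconnect an open connected set in dimension $d\ge2$.

Mark one point in each $V_j\cap U'$. Also mark the vertices of a large simplex whose interior contains $A$ and whose vertices lie in $U'$. Join all marked points by a connected finite union of segments $\Pi\subset U'$. Choose $R>0$ so that the closed $R$-neighborhood $S$ of $\Pi$ lies in $U'$, and each $V_j$ contains the ball of radius $R$ around its marked point. Take $M$ from Lemma 10 for this $S$ and the enlarged data set.

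For small $\ell$, choose $O(1/\ell)$ *centers* on $\Pi$, including the marked points, so that any two are linked by a chain of centers with steps of length at most $\ell/4$. Choose an $\ell/(8R)$-net of the unit sphere with $O(\ell^{1-d})$ elements.

**Scattering needles.** Take a Poisson process of intensity $\ell^{-d}$ on $\mathbb R^d$, and give each point an independent uniform unit direction. Keep the points that lie in $S$ and have no other process point within distance $M\ell$. Each kept point is the midpoint of a segment of length $2\ell$ in its direction.

Fix a center $o$, a net direction $u$, and a unit vector $v\perp u$. Consider the points
$$y=o+(R-\ell/4)u+sv,\qquad s^2\le R\ell/8.$$
For small $\ell$, each ball $B(y,\ell/8)$ lies in $B(o,R)$. We can choose at least $c\,\ell^{-1/2}$ such points $y$ whose balls $B(y,(M+1)\ell)$ are disjoint, where $c>0$ does not depend on $\ell$.

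Call $y$ successful if $B(y,(M+1)\ell)$ contains exactly one process point, this point lies in $B(y,\ell/8)$, and its direction has inner product at least $7/8$ with $u$. These events are independent. Their common probability is positive and depends only on $d$ and $M$. The probability that all of them fail is thus at most $\exp(-c'\ell^{-1/2})$ for some $c'>0$.

There are $O(\ell^{-d})$ pairs $(o,u)$. For small $\ell$, some realization therefore has a success for every pair. Add its kept segments as needles, using Lemma 10.

**Propagating control.** A success for $(o,u)$ gives a needle with midpoint in $B(o,R)$ and an endpoint $z$ satisfying
$$\langle z-o,u\rangle\ge R-\tfrac\ell4-\tfrac\ell8+\tfrac{7\ell}8=R+\tfrac\ell2,\qquad|z-o|\le2R.$$
By the choice of the net, every unit vector has inner product at least $R+\ell/4$ with one of these vectors $z-o$. The convex hull of the endpoints therefore contains $B(o,R+\ell/4)$.

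By Lemma 9, a controlled open convex set containing $B(o,R)$ can be enlarged to contain $B(o',R)$ for any center $o'$ within distance $\ell/4$ of $o$. Starting from any $V_j$, finitely many enlargements reach all vertices of the simplex. The resulting controlled set contains $A$. ∎

### A.5 Proof of Proposition 6

We construct a base data set $X$ and a list of segments meeting $U$. We add to the list the three sides of a triangle contained in $U$. We then apply Proposition 5 with $A$ consisting of $X$ and the triangle's vertices.

Throughout, $g$ is taut for the extension, $\delta=\delta_g(A)$, and constants do not depend on $g$. In both cases below we show that
$$c_g(a,b)\le\delta\le C\,c_g(a,b).\tag{9}$$
Together with (2) for the triangle's sides, this proves (ii).

In both cases, for $h\in\{a,b\}$, the vectors $z-h$ with $z\in X$ tight to $h$ span $\mathbb R^d$. Fix an expression of each $e_k$ as a linear combination of them. Let $E_k$ be the same combination of the vectors $g(z)-g(h)$. Then $E_k$ lies in the span of the star of $h$. By (1),
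$$\langle E_k,E_l\rangle=\langle e_k,e_l\rangle+O(\delta),\qquad\langle E_k,\rho[g]\rangle=O(\delta),\tag{10}$$
where $\rho$ is any fixed *affine dependence* on $X$, meaning that $\rho$ sums to zero and $\rho[\mathrm{id}]=0$.

#### Scalar outputs

Let $m=1$. Take $a=0$, $b=6e_1$ and $z=3e_1+4e_2$. Let $X$ consist of these points and all points $a\pm e_k$, $b\pm e_k$. Let $f$ be the distance to $\{a,b\}$.

The tight pairs are $(h,h\pm e_k)$ and $(h,z)$ for $h\in\{a,b\}$, and $c_f(a,b)>0$. List the segment $[a,b]$ and the two segments $[h+e_1,h-e_2]$. The ray in direction $-e_2$ from each midpoint misses $\Gamma$, so these segments meet $U$. In particular, (9) holds.

Fix $h$, and put $K_k=g(h+e_k)+g(h-e_k)-2g(h)$. By (1) and (2),
$$|K_2|^2\le\delta,\qquad2\langle K_1,K_2\rangle=\sum_{\pm,\pm}c_g(h\pm e_1,h\pm e_2)\ge\delta/C.$$
For $\delta>0$, it follows that $|K_1|\ge\sqrt\delta/(2C)$. By (10), the Gram matrix of $E_1,\dots,E_d,K_1/|K_1|$ is $I+O(\sqrt\delta)$. For small $\delta>0$, these are $d+1$ independent vectors in the span of the star of $h$. With (9), this proves (i) for small $r$.

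#### Vector outputs

**The line arrangement.** Let $m\ge2$. In the plane spanned by $e_1,e_2$, put
$$\omega_i=\sqrt{2/m}\,\bigl(\cos(\pi i/m),\ \sin(\pi i/m)\bigr),\qquad i=1,\dots,m.$$
These vectors are pairwise nonparallel, and $\sum_i\omega_i\omega_i^\top=I_2$. Take $a=0$ and a point $b$ in the plane with all $\langle\omega_i,b\rangle\ne0$.

Family $i$ consists of five lines perpendicular to $\omega_i$: one through $a$, one through $b$, one strictly between these two, and one on each outer side. Call the last two the *outer lines*. Place the lines not through $a$ or $b$ one at a time. Each should avoid all earlier crossing points, including the crossings of earlier lines with $[a,b]$. Then exactly two lines pass through each crossing other than $a$ and $b$, and no crossing lies in $(a,b)$.

Let $T_i:\mathbb R\to\mathbb R$ be continuous with slopes $\pm1$, changing slope exactly at the five values of $\langle\omega_i,\cdot\rangle$ on family $i$. On the plane, define
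$$f(x)=\bigl(T_i(\langle\omega_i,x\rangle)\bigr)_{i=1}^m.$$
This map is nonexpansive. A pair is tight exactly when no line strictly separates it. In particular, $c_f(a,b)>0$.

**The data points.** Take a square $P$ with all crossings in its interior. Put into $X$ the vertices of $Q\cap P$ for every closed cell $Q$ of the arrangement. These points include $a,b$ and are connected by tight pairs.

For each unbounded edge of the arrangement, add two points $p,q$ in the interiors of its two adjacent cells, with midpoint on the edge and outside $P$. Put $[p,q]$ on the list.

For $h\in\{a,b\}$, there is a sign $s_h$ such that $s_h(f_1(y)-f_1(h))\ge0$ for all planar $y$ tight to $h$. For $k\ge3$, add the points $h\pm te_k$, all with value $f(h)+s_hte_1$. For planar $y\in X$,
$$c_f(h\pm te_k,y)=c_f(h,y)+2s_ht\,(f_1(y)-f_1(h)).$$
For small $t>0$, the data therefore remain nonexpansive. Each new point is tight to its $h$, and no two new points are tight to each other.

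A clique thus has at most one point off the plane, so its hull meets the plane only in the hull of its planar points. Those points lie on one closed side of every line, and all data points on a line lie in $P$. Hence the part of each line outside $P$ misses $\Gamma$. Every listed segment meets $U$, as required.

**Jumps.** For each cell $Q$, the set $X\cap Q$ is a clique that affinely spans the plane. By Lemma 8, $g$ agrees on its hull with an affine isometric embedding $g_Q$ of the plane.

Fix a unit normal $n$ for each line. Along an edge with adjacent cells $Q_-$ and $Q_+$, the two affine maps agree, so
$$Dg_{Q_+}-Dg_{Q_-}=Jn^\top$$
for a *jump* $J\in\mathbb R^w$. Let $p,q$ lie in the two clique hulls, at distances $s_p,s_q$ from the line. The vectors $Dg_{Q_\pm}n$ are unit vectors orthogonal to the image of the line, which gives
$$c_g(p,q)=s_ps_q|J|^2.\tag{11}$$

Consider a crossing of exactly two lines, with normals $n,n'$. The changes in derivative around it sum to zero. Since $n,n'$ are independent, each line has the same jump on both sides of the crossing. Call these jumps $J,J'$. The four derivatives have the form
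$$B,\qquad B+Jn^\top,\qquad B+J'n'^\top,\qquad B+Jn^\top+J'n'^\top.$$
Each has Gram matrix $I_2$. The alternating sum of the Gram matrices is $\langle J,J'\rangle(nn'^\top+n'n^\top)$, so
$$\langle J,J'\rangle=0.\tag{12}$$

Every edge can be followed along its line to infinity without passing through $a$ or $b$. Its jump therefore equals that of an unbounded edge. By (2) and (11), every jump satisfies
$$|J|^2\ge\delta/C.\tag{13}$$
The open segment $(a,b)$ crosses an edge transversally. Apply (11) to two nearby points of this segment on opposite sides of the edge. Lemma 8 with $Z=\{a,b\}$ then gives $|J|^2\le Cc_g(a,b)$ for that edge. With (13), this proves (9).

Every jump has the form $\rho[g]$ for a fixed affine dependence $\rho$. Indeed, for $q\in X\cap Q_+$ off the line, we have $s_qJ=g(q)-g_{Q_-}(q)$, and $g_{Q_-}(q)$ is a fixed affine combination of values of $g$ on $X\cap Q_-$. For $\delta>0$, (10) and (13) now give
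$$\langle E_k,J/|J|\rangle=O(\sqrt\delta).\tag{14}$$

**Counting dimensions.** Suppose (i) fails for arbitrarily small $r$. By (9), there are counterexamples with $0<\delta\to0$. Pass to a subsequence along which $w$ and the offending point $h\in\{a,b\}$ are fixed, and along which all $E_k$ and all normalized jumps converge.

Write $\bar E_k$ for the limit of $E_k$, and $\bar J_i^\pm$ for the limits belonging to the two outer lines of family $i$. By (10), (12) and (14), the vectors
$$\bar E_1,\dots,\bar E_d,\ \bar J_1^+,\dots,\bar J_m^+$$
are orthonormal. Thus $w=d+m$, and they form a basis. The unit vector $\bar J_i^-$ is orthogonal to all of them except $\bar J_i^+$, so $\bar J_i^-=\pm\bar J_i^+$.

Choose a ray from $h$ along its line of family $i$, and let $K_i$ be the jump along this ray. For each $j\ne i$, the ray crosses an outer line of family $j$. By (12) and (14), the limit of $K_i/|K_i|$ is therefore $\pm\bar J_i^+$.

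Finally, $K_i$ is a difference of directional derivatives on two cells containing $h$, so it lies in the span of the star of $h$. That span contains vectors converging to an orthonormal basis. It is therefore all of $\mathbb R^w$ far along the sequence, a contradiction. ∎

### A.6 Proof of Theorem 2

In each case it suffices to show that $f$ is not a limit of the stated networks.

**(i)** Use the data of Proposition 6. Apply Proposition 4 with $w=d+m$, $H=\{a,b\}$ and $[r_1,r_2]=[r/2,r]$.

**(ii)** Use the same data, and pad to $w=d+m-1$. Suppose networks converge to $f$. In each, take the first affine or ridge step after which the deficit of $(a,b)$ exceeds $r$.

Translate the configurations before and after this step so that $a$ maps to $0$. By compactness and the Arzelà–Ascoli theorem, a subsequence converges to intermediate configurations $g,g'$ related by one affine contraction or one ridge step. They satisfy $c_g(a,b)\le r\le c_{g'}(a,b)$. Extend $g$ to a taut map. Proposition 6(i) forces $c_g(a,b)=0$.

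The limiting step loses nothing on tight pairs. By (4), it cannot be affine. So it applies some 1-Lipschitz $\sigma$ to a coordinate $\Lambda=\langle\nu,g\rangle$, and $\Lambda(a)\ne\Lambda(b)$.

Suppose that every $t$ strictly between $\Lambda(a)$ and $\Lambda(b)$ satisfies $\Lambda(z)<t<\Lambda(z')$ for some tight pair. Since that pair keeps its length, $\sigma$ is affine with slope $\pm1$ near $t$. Then $\sigma$ is an isometry on the whole interval, and $c_{g'}(a,b)=0$, which is false.

Hence some such level $t$ is straddled by no tight pair. Fold $g$ across the hyperplane at this level. The resulting map $\tilde g$ is taut, and $c_{\tilde g}(a,b)>0$. By Proposition 6(ii), all three sides of the triangle have zero deficit under $g$ and positive deficit under $\tilde g$. But $g$ sends two of the three vertices to the same closed side of the hyperplane, so the fold preserves their distance. This is a contradiction.

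**(iii)** Let $X=\{0,1,\dots,4m\}$, with successive values
$$0,\ e_1,\ 0,\ -e_1,\ 0,\ \dots,\ e_m,\ 0,\ -e_m,\ 0.$$
Consecutive points are tight. Every $h\in X$ is pinned in the configuration $f:X\to\mathbb R^m$. Indeed, if $\langle\nu,f(h)\rangle\ne0$, use $h$ and a neighbor. Otherwise use a point $z$ with $\langle\nu,f(z)\rangle<0$ and a neighbor of $z$.

Being pinned is invariant under isometries, and it is an open condition by compactness of the unit sphere. Take $H=X$ and $w=m$. An intermediate $g$ with $\Phi(g)=\Phi(f)$ is congruent to $f$. By compactness, all points are pinned in every intermediate $g$ with $\Phi(g)$ close enough to $\Phi(f)>0$. Proposition 4 applies. ∎

## B Complete Proofs: Upper Bounds

Targets and networks are both nonexpansive, so it suffices to approximate finite data sets.

On a bounded subset of $\mathbb R^w$, one contractive ReLU layer of width $w$ computes the projection onto any halfspace. To do this, rotate the normal to the first coordinate and use large biases to pass the other coordinates unchanged. In the same way, one absolute-value layer computes any fold, and so does one MaxMin layer when $w$ is even. Composition preserves contractivity and does not increase the width.

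### B.1 Width $d+m+1$ Suffices

Let $(x_i,y_i)_{i\le n}$ be a data set. For $\theta\in[0,\pi/2]$, put
$$p_i=(\cos\theta\,x_i,\ \sin\theta\,y_i),\qquad q_i=-p_i',\qquad h_i=\tfrac12\langle q_i,p_i\rangle,$$
where primes denote derivatives in $\theta$. Since $\langle q_i,p_j\rangle$ is symmetric in $i,j$,
$$h_j-h_i-\langle q_i,p_j-p_i\rangle=\tfrac12\sin\theta\cos\theta\;c_f(x_i,x_j)\ge0.\tag{15}$$
For $0<\eta\le1$, define in $\mathbb R^{d+m+1}$
$$P_i=(p_i,\ \eta h_i+\theta/\eta),\qquad\nu_i=(-\eta q_i,\ 1),\qquad \mathcal H_i=\{P:\langle P-P_i,\nu_i\rangle\ge0\}.$$
By (15), $P_j(\theta)\in\mathcal H_i(\theta)$ for all $i,j$. Take $\eta$ small enough that $0\le\langle\nu_i,\nu_j\rangle\le2$ for all $i,j,\theta$.

Let $\theta_k=k\pi/(2N)$. The $k$th *sweep* projects successively onto $\mathcal H_1(\theta_k),\dots,\mathcal H_n(\theta_k)$. It is nonexpansive and fixes every $P_j(\theta_k)$. Its output lies in all these halfspaces, since each projection adds a nonnegative multiple of some $\nu_i$ and so preserves the inequalities already achieved. The same three facts hold if each projection is replaced by the fold onto the halfspace.

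Fix $j$. Start at $Z_0=(x_j,0,0)=P_j(0)$, and let $Z_k$ be the result of $k$ sweeps. Put $\epsilon_k=|Z_k-P_j(\theta_k)|$ and $s=\pi/(2N\eta)$. We have $P_j'=\nu_j/\eta+(0,\eta h_j')$, and $P_j''$ is bounded independently of $\eta$. Hence
$$|P_j(\theta_{k+1})-P_j(\theta_k)-s\nu_j(\theta_k)|\le\xi:=C(\eta/N+1/N^2).$$
Since $Z_k\in\mathcal H_j(\theta_k)$,
$$\epsilon_{k+1}\le|Z_k-P_j(\theta_k)-s\nu_j(\theta_k)|+\xi\le\sqrt{\epsilon_k^2+2s^2}+\xi.$$
By induction, $\epsilon_N\le s\sqrt{2N}+N\xi$. With $\eta=N^{-1/4}$, this is $O(N^{-1/4})$. The middle block of $P_j(\pi/2)$ is $y_j$, so reading off that block completes the construction. ∎

### B.2 Folds and Pleats with One Spare Coordinate

For $\beta<\alpha$, the *pleat* is the map
$$s\mapsto\begin{cases}s,&s\le\alpha,\\2\alpha-s,&\alpha\le s\le2\alpha-\beta,\\s-2(\alpha-\beta),&s\ge2\alpha-\beta.\end{cases}$$

**Lemma 11.** *Contractive ReLU networks of width two approximate $s\mapsto|s|$ and every pleat uniformly on bounded intervals.*

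*Proof.* Use polar coordinates about any point of the plane, and let $0<\phi\le\pi$. Project successively onto the halfplanes with angles in $[k\phi/N,\ k\phi/N+\pi]$, for $k=1,\dots,N$. Points with angle in $[\phi,\pi]$ stay fixed. For large $N$, the ray at angle $0$ is rotated to angle $\phi$ and scaled by $\cos^N(\phi/N)\to1$. Call the limiting operation a *hinge move*. Taking $\phi=\pi$ gives the absolute value, up to sign.

For a pleat, place a long interval $[p,q]$ in the plane, with breakpoints $a,b$ and $|p-a|=|q-b|=L$. Project onto the strip bounded by parallel lines through $a$ and $b$ at a small angle $\epsilon$ to the interval. This takes two halfplane projections. The result is a three-segment chain whose outer segments have length $L\cos\epsilon$ and lie on opposite sides of the line $ab$. Its angles $u=\angle pab$ and $v=\angle abq$ both equal $\pi-\epsilon$.

Let $\psi(v)=\angle baq$. This function is continuous, and the angle sum of a triangle gives $v+\psi(v)<\pi$ for $0<v<\pi$. Measured at $a$ from the ray $ap$, the other two segments have angles in $[u,u+\psi(v)]$. So a hinge move can reduce $u$ whenever $u+\psi(v)\le\pi$. Symmetrically, a hinge move can reduce $v$ whenever $v+\psi(u)\le\pi$.

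Both inequalities hold in a neighborhood of the compact set $\{u=v\in[\epsilon,\pi-\epsilon]\}$. Finitely many small alternating moves therefore reach $u=v=\epsilon$. Approximation errors only add up, because all layers are nonexpansive.

Projecting onto the line $ab$ now gives a map with slopes $-\cos^2\epsilon,\ 1,\ -\cos^2\epsilon$. Let $\epsilon\to0$ and apply an isometry of the line. ∎

### B.3 Width $m+1$ Suffices When $d=1$

Let $\mathcal S$ be the locally uniform closure of the contractive ReLU networks $\mathbb R^m\to\mathbb R^m$ of width at most $m+1$. It is closed under composition and contains all isometries. By Lemma 11, it contains all folds and all pleats of one coordinate.

Take data $t_0<\dots<t_n$ with values $y_0,\dots,y_n$ and $n\ge1$. We may assume that consecutive pairs are tight. If one is not, insert a point whose value overshoots $y_{i+1}$ along a line through $y_i$ and $y_{i+1}$, so that the two resulting lengths add up to $t_{i+1}-t_i$.

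Consider all chains $q_0=0,q_1,\dots,q_n$ in $\mathbb R^m$ such that $|q_{i+1}-q_i|=t_{i+1}-t_i$ and some map in $\mathcal S$ sends every $q_i$ to $y_i$. This set contains the chain $y_i-y_0$, and it is compact by the Arzelà–Ascoli theorem. Choose a chain in it that maximizes $|q_n|$.

Suppose its convex hull has a vertex $q_k$ different from both $q_0$ and $q_n$. Take a supporting hyperplane that touches the hull only at this vertex, and reflect $q_{k+1},\dots,q_n$ across it. The new chain has the same edge lengths, and a fold maps it to the old chain. Its endpoints are strictly farther apart, contradicting maximality.

The hull is therefore $[q_0,q_n]$. After an orthogonal transformation, we may regard the $q_i$ as real numbers on the first axis, with $q_n>0$.

Suppose this sequence is not increasing. Choose $i<j$ maximizing $q_i-q_j>0$, and put $\alpha=q_i$ and $\beta=q_j$. Then $q_k\le\alpha$ for $k\le j$, and $q_k\ge\beta$ for $k\ge i$. Define
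$$q_k'=\begin{cases}q_k,&k\le i,\\2\alpha-q_k,&i\le k\le j,\\q_k+2(\alpha-\beta),&k\ge j.\end{cases}$$
This chain has the same edge lengths, the pleat maps it to the old chain, and $q_n'>q_n$. This again contradicts maximality.

Hence $q_i=(t_i-t_0)e_1$ for all $i$. Composing $t\mapsto(t-t_0)e_1$ with the corresponding map in $\mathcal S$ fits the data. Together with Appendix B.1 and Theorem 2(i) and (iii), this proves Theorem 1. ∎
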